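# A sharp degree threshold for the local stability of Bregman forward-backward in congestion games on parallel links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed Bregman forward-backward algorithm in atomic splittable congestion games on parallel links, where each agent has its own set of accessible links. With link costs $aX^p+b$ and arbitrarily many agents, monotonicity is guaranteed only up to $p=3$. We show that the exact limit for local stability is a larger constant $p^\star\in[4.75,5)$, defined by an explicit scalar inequality. For $1\le p\le p^\star$, an interior Nash equilibrium is locally exponentially stable for all separable $C^2$ Legendre functions with positive second derivatives and all sufficiently small step sizes. For the exponentiated pseudogradient method, local asymptotic stability extends to boundary equilibria, under a nondegeneracy condition on unused links. For every $p>p^\star$, there is a game in which this method fails to converge from almost every initial point, whatever the common constant step size.

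*Keywords:* Nash equilibrium seeking, Congestion games, Mirror descent, Non-monotone games

## 1. Introduction

In an atomic splittable congestion game on parallel links, each agent divides a fixed demand among links whose unit costs increase with their loads. Under standard convexity conditions, the Nash equilibrium (NE) is unique [13]. Since the feasible sets are simplices, mirror methods are natural candidates for computing it.

Ananduta and Grammatico [2] propose a distributed version of the Bregman forward-backward (B-FB) splitting [3], in which each agent selects a separable Legendre function and a step size. They prove convergence for cocoercive games with an interior NE. Their three applications, a Cournot market, a routing game and an energy market, are all parallel-link congestion games when the private costs are separable. They obtain cocoercivity from affine prices or, following Altman et al. [1], from costs $aX^p+b$ with $p<(3N-1)/(N-1)$, where $N$ is the number of agents. This bound tends to $3$ and excludes the standard quartic model of road traffic [4] as soon as $N\ge3$.

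Other analyses of such dynamics rely on a potential, on weighted monotonicity, or on variational stability [12,14,15]. For general strategy sets, Harks [7] identifies the sharp curvature bound on the costs under which regularized Frank–Wolfe dynamics are always stable. For three agents his bound allows degree five, and he gives an unstable example of degree six. Continuous-time best responses on parallel links are studied in [6], and chaos caused by large effective step sizes in [5].

We ask up to which degree the algorithm of [2] remains locally stable on parallel links, regardless of the number of agents. Monotonicity suggests the answer $3$, while uniqueness of the NE suggests that there is no limit.

We show that the answer is a constant $p^\star\in[4.75,5)$. Up to this degree, interior equilibria are locally stable for all sufficiently small, uncoordinated step sizes (Theorem 1). Above it, there are games whose NE is unstable for every common step size (Theorem 2). Hence quartic and quintic costs lie on opposite sides of the threshold. The separability imposed in [2] is essential: without it, instability occurs for every $p>3$ (Proposition 2).

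Our proofs view the linearized algorithm as an electrical network. For stability, we use a power balance in the manner of Tellegen [17], in which currents are paired with a fractional power of the potentials, together with a scalar inequality from the theory of $L^q$ semigroups [11]. For instability, we show by duality that an unstable network exists whenever no such pairing works, and we realize that network as a game.

### 1.1. Notation and definitions

The imaginary unit is $\mathrm i$, and $\circ$ is the entrywise product. A closed proper convex function $\varphi$ is Legendre if it is essentially smooth and essentially strictly convex. Its Bregman distance is
$$\operatorname{dist}_\varphi(y,x)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle.$$
Stability and Lebesgue measure are understood relative to the feasible set. A feasible point is *interior* if all its entries are positive. A fixed point is *linearly unstable* if the Jacobian there has an eigenvalue of modulus greater than one.

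## 2. Congestion games on parallel links

### 2.1. The game

Let $\mathcal I=\{1,\dots,N\}$ be the set of agents and $\mathcal L$ a finite set of links. Agent $i$ has a demand $d_i>0$ and a nonempty set of accessible links $\mathcal L_i\subseteq\mathcal L$. Its feasible set and cost are
$$\mathcal X_i=\{x_i\in\mathbb R_{\ge0}^{\mathcal L_i}\mid \mathbf 1^\top x_i=d_i\},\qquad J_i(\boldsymbol x)=\sum_{l\in\mathcal L_i}\big(h_i^l(x_i^l)+x_i^l\,c_l(X_l)\big),$$
where $X_l=\sum_i x_i^l$ is the load of link $l$. We work with flows. Using proportions, as in [2], only rescales the Legendre functions and step sizes.

**Assumption 1.** The functions $c_l$ and $h_i^l$ are convex and $C^2$ on $\mathbb R_{\ge0}$, and $c_l'>0$ on $\mathbb R_{>0}$.

The pseudogradient $F$ has entries
$$F_i^l(\boldsymbol x)=(h_i^l)'(x_i^l)+c_l(X_l)+x_i^lc_l'(X_l).$$
A point of $\boldsymbol{\mathcal X}=\prod_i\mathcal X_i$ is an NE if and only if $F_i^l=\lambda_i:=\min_jF_i^j$ whenever $x_i^l>0$. An NE exists by [14].

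**Remark 1.** The uniqueness argument of [13] applies with agent-specific link sets. Given two equilibria, let $\mathcal L^+=\{l\mid\hat X_l>X_l\}$. If $\hat\lambda_i\le\lambda_i$, then $\hat x_i^l\le x_i^l$ on $\mathcal L^+$. If $\hat\lambda_i>\lambda_i$, then $\hat x_i^l\ge x_i^l$ outside $\mathcal L^+$. Thus no agent increases its total flow on $\mathcal L^+$, so the loads coincide. At fixed positive load, $F_i^l$ is strictly increasing in $x_i^l$, so the flows coincide too.

We denote the NE by $\boldsymbol x^\star$ and call a pair $(i,l)$ *tight* if $F_i^l(\boldsymbol x^\star)=\lambda_i$.

**Assumption 2.** If $(i,l)$ is tight and $X_l^\star=0$, then $c_l'(0)+(h_i^l)''(0)>0$.

This holds if every link carries flow at the NE, or if the private costs are strongly convex, as in [2, Section 2.3].

**Definition 1.** The *local degree* of link $l$ is $p_l=1+X_l^\star c_l''(X_l^\star)/c_l'(X_l^\star)$ if $X_l^\star>0$, and $p_l=1$ otherwise.

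A used link with cost $a_lX^p+b_l$ has local degree $p$. Let $\kappa_l=c_l'(X_l^\star)$, and let $s_i^l=x_i^{\star l}/X_l^\star$ be the equilibrium shares. On an unused link, the shares are any probability vector. The Jacobian $DF$ at $\boldsymbol x^\star$ is
$$(DFy)_i^l=(h_i^l)''(x_i^{\star l})\,y_i^l+\kappa_l\big(y_i^l+u_i^lY_l\big),\tag{1}$$
where $u_i^l=1+(p_l-1)s_i^l$ and $Y_l=\sum_iy_i^l$.

### 2.2. Distributed Bregman forward-backward

The algorithm of [2] is
$$x_i^{(k+1)}=\operatorname*{argmin}_{y\in\mathcal X_i}\ \gamma_i\langle F_i(\boldsymbol x^{(k)}),y\rangle+\operatorname{dist}_{\varphi_i}(y,x_i^{(k)}),\qquad i\in\mathcal I.\tag{2}$$

**Assumption 3.** We have $\varphi_i(x_i)=\sum_l\varphi_i^l(x_i^l)$, where each $\varphi_i^l$ is Legendre, and is $C^2$ with positive second derivative on $\mathbb R_{>0}$.

The choice $t^2/2$ gives the projected pseudogradient method. The choice $t\ln t$ gives the exponentiated pseudogradient method [2, Algorithm 1]:
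$$(x_i^l)^{(k+1)}=d_i\,\frac{(x_i^l)^{(k)}\exp(-\gamma_iF_i^l(\boldsymbol x^{(k)}))}{\sum_{j\in\mathcal L_i}(x_i^j)^{(k)}\exp(-\gamma_iF_i^j(\boldsymbol x^{(k)}))}.\tag{3}$$

Let $\mathcal T=\{y\mid\sum_ly_i^l=0\text{ for all }i\}$ and $\Gamma=\operatorname{diag}(\{\gamma_iI\}_{i\in\mathcal I})$. Suppose that $\boldsymbol x^\star$ is interior. The implicit function theorem, applied to the optimality conditions of (2), shows that the update is $C^1$ near $\boldsymbol x^\star$. Its Jacobian on $\mathcal T$ is $I+\Gamma\mathcal A$, where
$$H_i(\mathcal Ay)_i=\mu_i\mathbf 1-(DFy)_i,\qquad H_i=\nabla^2\varphi_i(x_i^\star),\tag{4}$$
and the scalars $\mu_i$ are determined by $\mathcal Ay\in\mathcal T$. Under Assumption 3, $H_i$ is diagonal with entries $H_i^l$. Hence $\sigma$ is an eigenvalue of $\Gamma\mathcal A$ if and only if some complex $y\ne0$ and $\mu$ satisfy
$$(DFy)_i^l+\sigma\gamma_i^{-1}H_i^ly_i^l=\mu_i\quad\text{for all }(i,l),\qquad\sum_ly_i^l=0\quad\text{for all }i.\tag{5}$$

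## 3. Stability beyond cocoercivity

### 3.1. The critical degree

**Definition 2.** A pair $(\alpha,p)\in[3-2\sqrt2,1]\times[1,\infty)$ is *admissible* if
$$(1+p+r^{1+\alpha})^2-4p\,r^{1+\alpha}\ \ge\ \frac{(1+\alpha)^2}{4\alpha}\,(p\,r^\alpha-r)^2\qquad\text{for all }r>0.\tag{6}$$
The *critical degree* $p^\star$ is the supremum of $p$ over all admissible pairs.

**Proposition 1.** *It holds that $19/4\le p^\star<5$. Moreover, $(\alpha,p^\star)$ is admissible for some $\alpha\in(3-2\sqrt2,1)$.*

**Proof.** See Appendix A. □

A numerical evaluation, not used in any proof, gives $p^\star\approx4.76$ at $\alpha\approx0.24$. The value $\alpha=1$ corresponds to the usual monotonicity argument and allows only $p\le3$.

### 3.2. Stability up to the critical degree

**Theorem 1.** *Let Assumptions 1–3 hold, and let $p_l\le p^\star$ for all $l\in\mathcal L$. There is $\bar\gamma>0$, depending on the game and the Legendre functions, such that for all step sizes $\gamma_i\in(0,\bar\gamma)$:*

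1. *If $\boldsymbol x^\star$ is interior, it is locally exponentially stable for (2).*
2. *For the method (3), $\boldsymbol x^\star$ is locally asymptotically stable, whether or not it is interior.*

**Proof.** See Appendix B. □

The ratios between the step sizes are unrestricted, and the second statement does not need strict complementarity.

### 3.3. Instability above the critical degree

**Theorem 2.** *Let $p>p^\star$, and let all $\varphi_i^l$ equal one function $\psi$ as in Assumption 3. Suppose that $\operatorname{int}\operatorname{dom}\psi=\mathbb R_{>0}$ or that $\psi(t)=t^2/2$. Then there is a game with*
$$d_i=1,\qquad h_i^l=0,\qquad c_l(X)=a_lX^p+b_l,\quad a_l,b_l>0,$$
*whose NE is interior and is linearly unstable for (2) with every common step size $\gamma>0$.*

**Proof.** See Appendix C. □

The agents in this game differ only in their accessible links. The proof is existential and does not bound their number.

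**Corollary 1.** *For every $p>p^\star$, there is a game of the form in Theorem 2 such that, for every common step size $\gamma>0$, the sequence generated by (3) fails to converge for almost every initial point.*

**Proof.** Take the game for $\psi(t)=t\ln t$, and let $\Phi$ be the update map on the relative interior of $\boldsymbol{\mathcal X}$. If an orbit converges, its limit is an NE. Otherwise, some agent has a link $l$ with positive limiting flow and a link $j$ with smaller limiting marginal cost, and $x_i^j/x_i^l$ grows geometrically. It remains to show that the orbits converging to $\boldsymbol x^\star$ start in a null set, for which we follow a standard argument, cf. [10].

Split $\mathcal T=E_u\oplus E_{cs}$ according to the eigenvalues of $D\Phi(\boldsymbol x^\star)$ of modulus greater than one and at most one. In adapted norms and on a small closed ball around $\boldsymbol x^\star$, differences $\Delta$ of orbits preserve the cone $\|\Delta_u\|\ge\|\Delta_{cs}\|$ and grow geometrically within it. Thus the closed set of points whose orbits remain in the ball meets each translate of $E_u$ at most once. It is null by Fubini's theorem.

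The map $\Phi$ is real analytic. In log-ratio coordinates, its Jacobian tends to $I$ near a vertex of $\boldsymbol{\mathcal X}$, because $F$ has bounded derivative and the derivative of the softmax map tends to zero. Hence its critical set is null, and preimages of null sets are null. The countable union of the iterated preimages of the set above is therefore null. □

### 3.4. The role of separability

Without separability, stability can be lost as soon as monotonicity on a single link is lost, cf. the curvature bound in [7].

**Proposition 2.** *Let $N\ge2$ and $p>(3N+1)/(N-1)$. There is an $N$-agent game with costs $a_lX^p+b_l$, linear $h_i^l$ and an interior NE, such that:*

1. *Some $y\in\mathcal T$ satisfies $\langle(DFy)_i,y_i\rangle<0$ for every $i$.*
2. *For some positive definite quadratic functions $\varphi_i$, the NE is linearly unstable for (2) with every common step size.*

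**Proof.** See Appendix D. □

## 4. Examples

For quartic costs, Theorem 1 applies with any number of agents, subject to Assumption 2. For $N\ge6$, it covers the game of Proposition 2. By the first statement of that proposition, no positive weighting of the agents makes this game monotone or variationally stable near its NE. Thus Theorem 1 does not follow from the criteria of [12,14]. For quintic costs, Theorem 2 gives unstable games for both the projected and the exponentiated method.

Since Theorem 1 is local, it also applies to queueing delays $c_l(X)=a_l/(C_l-X)$, extended convexly beyond a neighborhood of the equilibrium load. At utilization $\rho_l=X_l^\star/C_l$, the local degree is $(1+\rho_l)/(1-\rho_l)$. The degree condition therefore holds whenever every link has $\rho_l\le15/23\approx0.65$.

## 5. Conclusion

On parallel links, the separable B-FB algorithm remains locally stable well beyond the monotone regime. The exact limit over all numbers of agents is $p^\star\in[4.75,5)$. Our results do not decide global convergence for $3<p\le p^\star$, or the threshold for a fixed number of agents.

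## Appendix A. Proof of Proposition 1

For $\alpha\in[0,1]$, let $\theta_\alpha=\arcsin\frac{1-\alpha}{1+\alpha}$. Then $\cos^2\theta_\alpha=4\alpha/(1+\alpha)^2$, and $\theta_\alpha\le\pi/4$ if and only if $\alpha\ge3-2\sqrt2$. Define $g(z)=\bar z|z|^{\alpha-1}$, with $g(0)=0$, and
$$W(z,w)=(g(z)-g(w))(z-w),\qquad Q_p(z)=1+(g(z)-1)(z-p).$$
The first part of the next lemma is a form of the Liskevich–Perelmuter inequality [11].

**Lemma 1.** *Let $\alpha\in[0,1]$, $p\ge1$ and $|\theta|\le\pi/2$.*

1. *If $\operatorname{Re}(e^{\mathrm i\theta}W(z,1))\ge0$ for all $z\ne0$, then $|\theta|\le\pi/2-\theta_\alpha$. Conversely, if $\alpha\in(0,1)$ and $|\theta|\le\pi/2-\theta_\alpha$, then $\operatorname{Re}(e^{\mathrm i\theta}W(z,w))>0$ for all $z\ne w$.*
2. *We have $\operatorname{Re}(e^{\mathrm i\theta}Q_p(z))\ge0$ for all $z$ if and only if*
$$\cos^2\theta\,\big[(1+p+r^{1+\alpha})^2-4pr^{1+\alpha}\big]\ge(pr^\alpha-r)^2\quad\text{for all }r>0.\tag{A.1}$$

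**Proof.** For $z=re^{\mathrm i\tau}$,
$$Q_p(z)=1+p+r^{1+\alpha}-pr^\alpha e^{-\mathrm i\tau}-re^{\mathrm i\tau}.$$
The minimum of $\operatorname{Re}(e^{\mathrm i\theta}Q_p)$ over $\tau$ is
$$(1+p+r^{1+\alpha})\cos\theta-\sqrt{(pr^\alpha-r)^2+4pr^{1+\alpha}\cos^2\theta}.$$
Together with $Q_p(0)=1+p$, this proves part 2.

For $W(z,1)=Q_1(z)-1$, the corresponding minimum has the sign of $\cos^2\theta\,(1-r^{1+\alpha})^2-(r^\alpha-r)^2$. With $r=e^{2t}$, this is the sign of
$$\cos\theta\,|\sinh((1+\alpha)t)|-|\sinh((1-\alpha)t)|.$$
Letting $t\to0$ shows that $\cos\theta\ge\sin\theta_\alpha$ is necessary. Under the converse hypotheses, the expression is positive for $t\ne0$, since $\sinh(t)/t$ is strictly increasing on $\mathbb R_{>0}$. For $|z|=1$, we have $W(z,1)=|z-1|^2$. The remaining cases follow from $W(vz,vw)=|v|^{1+\alpha}W(z,w)$ and $W(z,0)=W(0,z)=|z|^{1+\alpha}$. □

Inequality (6) is (A.1) with $\theta=\theta_\alpha$. For $1\le q\le p$, the function $Q_q$ is a convex combination of $Q_p$ and $1+W(\cdot,1)$. Lemma 1 therefore gives
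$$(\alpha,p)\text{ admissible},\ \alpha<1,\ 1\le q\le p\quad\Longrightarrow\quad(\alpha,q)\text{ admissible}.\tag{A.2}$$

**Lower bound:** Take $\alpha=1/4$, $p=19/4$ and $r=u^2$. The left side of (6) minus the right side is
$$P(u)=u^5-\tfrac{25}{16}u^4+\tfrac{235}{32}u^{5/2}-\tfrac{9025}{256}u+\tfrac{529}{16}.$$
Its second derivative, $20u^3-\frac{75}4u^2+\frac{3525}{128}u^{1/2}$, is nonnegative on $[0,1]$ and at least $27$ on $[1,\infty)$. At $u_0=36/25$, we have $P(u_0)>0.04$ and $-0.7<P'(u_0)<0$. Hence $P>0.04$ on $[0,u_0]$, and $P>0.04-0.7^2/54>0$ on $[u_0,\infty)$. Thus $p^\star\ge19/4$.

**Endpoints:** Inequality (6) is equivalent to
$$(1+p+r^{1+\alpha})^2-(pr^\alpha+r)^2\ge\frac{(1-\alpha)^2}{4\alpha}(pr^\alpha-r)^2.\tag{A.3}$$
For $\alpha=1$, the choice $r=2$ gives $p\le3$. For $\alpha=3-2\sqrt2$, the choice $r=1$ gives $2p+3\ge(p-1)^2$, so $p\le2+\sqrt6<19/4$.

**Upper bound:** By (A.2), it suffices to exclude $p=5$. With $r=2$ and $\rho=2^\alpha$, (A.3) reads
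$$4\alpha(4-3\rho)(8+7\rho)\ge(1-\alpha)^2(5\rho-2)^2.$$
For $\rho\ge1$, the left side is decreasing in $\rho$ and the right side is nondecreasing. Since $\alpha>1/6$, we have $\rho\ge1+0.7\alpha$. Substituting this value yields
$$0\ge9-57\alpha+85.65\alpha^2+37.66\alpha^3+12.25\alpha^4\ge9-57\alpha+91\alpha^2.$$
The last quadratic has negative discriminant, a contradiction. The admissible set is thus bounded, and it is closed. So $p^\star$ is attained and is less than $5$, and the corresponding $\alpha$ is not an endpoint. □

## Appendix B. Proof of Theorem 1

Fix $\alpha$ as in Proposition 1, so that $0<\theta_\alpha<\pi/4$.

**An inequality for one link:** Let $q\in[1,p^\star]$, let $s\in\mathbb R^n$ be a probability vector, and let $y\in\mathbb C^n\setminus\{0\}$. Put $Y=\sum_iy_i$ and $\nu_i=y_i+(1+(q-1)s_i)Y$. We claim that
$$\operatorname{Re}\Big(e^{\mathrm i\theta_\alpha}\sum_ig(\nu_i)y_i\Big)>0.\tag{B.1}$$
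If $Y=0$, the sum is $\sum_i|y_i|^{1+\alpha}>0$. Otherwise, dividing $y$ by $Y$ multiplies the sum by a positive number, so we may take $Y=1$. Then $\sum_i\nu_i=n+q$, and
$$\sum_ig(\nu_i)y_i=1+\sum_i(g(\nu_i)-1)y_i=\sum_js_j\Big(Q_q(\nu_j)+\sum_{i\ne j}W(\nu_i,1)\Big).$$
After multiplication by $e^{\mathrm i\theta_\alpha}$, every term has nonnegative real part, by Lemma 1 and (A.2). In the $j$-th bracket, one of the $W$ terms has positive real part unless $\nu_i=1$ for all $i\ne j$. In that case $\nu_j=q+1$ and $Q_q(\nu_j)=(q+1)^\alpha>0$. This proves (B.1).

**Power balance:** By continuity, homogeneity and compactness of the unit sphere, there is $\eta\in(0,\pi/2-2\theta_\alpha]$ such that (B.1) holds for every link of the game with $\theta:=\theta_\alpha+\eta$ in place of $\theta_\alpha$. Define the pointed convex cone
$$\mathcal C=\{re^{\mathrm i\tau}\mid r\ge0,\ 0\le\tau\le\pi/2+\eta\}.$$

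**Lemma 2.** *Let $y$ be a complex vector supported on tight pairs, with $\sum_ly_i^l=0$ for all $i$. Suppose that there are $\mu_i\in\mathbb C$ and $\zeta_i^l\in\mathcal C$ such that $(DFy)_i^l+\zeta_i^ly_i^l=\mu_i$ whenever $y_i^l\ne0$. Then $y=0$.*

**Proof.** Set $\nu_i^l=\kappa_l(y_i^l+u_i^lY_l)$ and $\hat\zeta_i^l=\zeta_i^l+(h_i^l)''(x_i^{\star l})\in\mathcal C$. By (1), $\mu_i-\nu_i^l=\hat\zeta_i^ly_i^l$ on the support of $y$. Flow conservation gives
$$0=\sum_{i,l}g(\mu_i)y_i^l=\sum_{i,l}\big(g(\mu_i)-g(\nu_i^l)\big)y_i^l+\sum_l\Big(\sum_ig(\nu_i^l)y_i^l\Big).$$
Multiply by $e^{\mathrm i\theta}$ and take real parts.

A term of the first sum on the right vanishes if $\hat\zeta_i^ly_i^l=0$. Otherwise it equals $W(\mu_i,\nu_i^l)/\hat\zeta_i^l$. Since $|\theta-\arg\hat\zeta_i^l|\le\pi/2-\theta_\alpha$, its contribution is then positive by Lemma 1. In the second sum, link $l$ contributes a positive amount if $\kappa_l>0$ and $y$ is nonzero on $l$, and zero otherwise.

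All contributions must therefore vanish. Hence $y_i^l\ne0$ forces $\kappa_l=0$ and $\hat\zeta_i^l=0$. This means $X_l^\star=0$ and $c_l'(0)=(h_i^l)''(0)=0$, which Assumption 2 excludes. □

**Interior equilibria:** Let $\sigma$ be an eigenvalue of the real operator $\Gamma\mathcal A$. By (5) and Lemma 2, neither $\sigma$ nor $\bar\sigma$ lies in $\mathcal C$. Thus $\sigma\ne0$ and $\operatorname{Re}\sigma\le-|\sigma|\sin\eta$, so
$$|1+\sigma|^2\le1-2|\sigma|\sin\eta+|\sigma|^2.$$
Also $|\sigma|\le\|\mathcal A\|\max_i\gamma_i$, and neither $\mathcal A$ nor $\eta$ depends on $\Gamma$. If $\bar\gamma\|\mathcal A\|<2\sin\eta$, the Jacobian has spectral radius less than one. This proves the first statement.

**Linearization at the boundary:** Write $e=(i,l)$ and express (3) as $x_e^+=x_e\exp(-\gamma_iG_e(\boldsymbol x))$, where
$$G_e=F_e+\gamma_i^{-1}\ln\Big(d_i^{-1}\sum_jx_i^j\exp(-\gamma_iF_i^j)\Big).$$
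Then $G_e(\boldsymbol x^\star)=F_e(\boldsymbol x^\star)-\lambda_i$, and $DG_ey=(DFy)_e-\mu_i(y)$ for linear functionals $\mu_i$.

Let $\mathcal P$ be the set of pairs with positive equilibrium flow, $\mathcal Z$ the set of the other tight pairs, and $\mathcal S$ the set of non-tight pairs. The Jacobian $\mathcal J$ of the update on $\mathcal T$ is
$$(\mathcal Jy)_e=\begin{cases}y_e-\gamma_ix_e^\star\,DG_ey,&e\in\mathcal P,\\ y_e,&e\in\mathcal Z,\\ \exp(-\gamma_iG_e(\boldsymbol x^\star))\,y_e,&e\in\mathcal S.\end{cases}$$
On vectors supported on $\mathcal P$, the preceding step applies with $H_e=1/x_e^\star$ and determines $\bar\gamma$. The factors on $\mathcal S$ lie in $(0,1)$. Hence $\mathcal J$ has spectral radius less than one on $\mathcal T_0=\{y\in\mathcal T\mid y_{\mathcal Z}=0\}$. If $\mathcal Z=\varnothing$, we are done.

Otherwise, $\mathcal J$ is the identity on $\mathcal T/\mathcal T_0\cong\mathbb R^{\mathcal Z}$. Thus each $z\in\mathbb R^{\mathcal Z}$ extends uniquely to a fixed vector $Ez\in\mathcal T$ of $\mathcal J$. This vector vanishes on $\mathcal S$ and satisfies $DG_eEz=0$ on $\mathcal P$. Define $(Bz)_e=\gamma_iDG_eEz$ for $e\in\mathcal Z$. Writing $y=\boldsymbol x-\boldsymbol x^\star=Ez+\xi$, with $z\ge0$ and $\xi\in\mathcal T_0$, we obtain
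$$\xi^+=\mathcal J\xi+o(\|y\|),\qquad z_e^+=z_e\big(1-(Bz)_e+O(\|\xi\|)+o(\|y\|)\big).\tag{B.2}$$

**The reduced dynamics:** By [8, Thm. 15.2.1], the origin is globally asymptotically stable for $\dot z=-z\circ Bz$ on the nonnegative orthant if
$$-z\circ Bz=\lambda z,\quad z\ge0,\quad z\ne0\quad\Longrightarrow\quad\lambda<0.$$
Suppose that such a $z$ has $\lambda\ge0$. Then $Ez$ satisfies the hypotheses of Lemma 2, with $\zeta_e=0$ on $\mathcal P$ and $\zeta_e=\lambda/(\gamma_iz_e)$ on the support of $z$. This is a contradiction, so the criterion holds. Consequently, there are $C\ge1$ and $T>0$ such that all nonnegative solutions with $\|z(0)\|\le1$ satisfy $\|z(t)\|\le C$ for $t\ge0$ and $\|z(t)\|\le1/4$ for $t\ge T$.

**Return to discrete time:** Choose a norm on $\mathcal T_0$ in which $\mathcal J$ contracts by a factor $\varrho<1$, and set $\|y\|=\max\{\|z\|,\|\xi\|\}$. Let $\|y^{(0)}\|=\delta$ and $K=\lceil T/\delta\rceil$. The following estimates are uniform as $\delta\to0$.

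As long as $\|y^{(k)}\|\le(C+1)\delta$, (B.2) gives $\|\xi^{(k)}\|\le\varrho^k\delta+o(\delta)$. It also shows that $z^{(k)}/\delta$ follows the Euler scheme of step $\delta$ for the reduced dynamics, with error $\delta\,(O(\varrho^k)+o(1))$ at step $k$. These errors sum to $o(1)$ over $K$ steps. By the discrete Gronwall inequality, $z^{(k)}/\delta=z(k\delta)+o(1)$, where $z(0)=z^{(0)}/\delta$.

For small $\delta$, the bound $(C+1)\delta$ therefore persists up to step $K$, and $\|y^{(K)}\|\le\delta/2$. Repeating this argument proves the second statement. □

## Appendix C. Proof of Theorem 2

A *network* consists of finitely many nodes and elements. Each element joins an ordered pair of distinct nodes, has a weight $\omega>0$, and has one of the types R, L, T, with matrices
$$M_{\rm R}=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad M_{\rm L}=\sigma^{-1}M_{\rm R},\qquad M_{\rm T}=\begin{bmatrix}1&-p\\-1&p+1\end{bmatrix}.$$
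The nodal matrix $\mathsf Y(\sigma)$ is the sum of the matrices $\omega M$, each placed in the rows and columns of its two nodes. Types R and L are resistors and inductors. Type T will represent a link shared by one large agent and many small ones.

**Lemma 3.** *If $p>p^\star$, there is a network for which $\det\mathsf Y$ is not identically zero and has a zero in the open right half-plane.*

**Proof.** Let $\mathbb G$ be the countable dense group of products of positive rationals and roots of unity. Consider an element $e$ whose nodes are distinct $z,w\in\mathbb G$, and let $(I_z,I_w)^\top=M(z,w)^\top$. For $f:\mathbb Q_{>0}\to\mathbb C$, define the real-linear functional
$$\ell_e^\sigma(f)=\operatorname{Re}\big(f(|z|)\,\bar zI_z+f(|w|)\,\bar wI_w\big).$$
Enumerate all such elements as $e_1,e_2,\dots$, and put $\sigma_n=\mathrm i+1/n$. By Gordan's theorem of the alternative, for each $n$ one of the following holds:

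- (a) A nontrivial nonnegative combination of $\ell_{e_1}^{\sigma_n},\dots,\ell_{e_n}^{\sigma_n}$ vanishes identically.
- (b) There is $f_n$ at which all these functionals are positive.

*Compactness.* Suppose that (b) holds for all $n$. For rationals $r>t>0$, nonnegativity of the functionals has these consequences:

| Element | Consequence |
|---|---|
| R on $(r,-r)$ | $\operatorname{Re}f(r)\ge0$, strictly if the functional is positive |
| R on $(r,t)$ | $r\operatorname{Re}f(r)\ge t\operatorname{Re}f(t)$ |
| T on $(2r,r)$ | $2(p-2)\operatorname{Re}f(2r)\le(p-1)\operatorname{Re}f(r)$ |
| T on $(\pm\mathrm ir,r)$ | $(p-1)\lvert\operatorname{Im}f(r)\rvert\le(p+2)\operatorname{Re}f(r)$ |

Since $p>3$, the third row implies $\operatorname{Re}f(2r)\le\operatorname{Re}f(r)$. Once $\operatorname{Re}f(1)=1$, finitely many of these inequalities bound any given value $f(r)$. Normalizing $f_n$ and taking a diagonal subsequence shows that
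$$\mathcal K=\{f\mid\operatorname{Re}f(1)=1,\ \ell_e^{\mathrm i}(f)\ge0\text{ for all }e\}$$
is nonempty. It is convex, and compact in the product topology by the same bounds.

*Reduction to a power function.* We use a common-eigenvector argument in the manner of Krein and Rutman [9]. For rational $t\ge1$ and $f\in\mathcal K$, we have $\operatorname{Re}f(t)\ge1/t$. The family of elements is invariant under scaling, so
$$S_tf=f(t\,\cdot)/\operatorname{Re}f(t)$$
is a continuous self-map of $\mathcal K$. By the Schauder–Tychonoff theorem, it has a fixed point, which satisfies $f(t\,\cdot)=\chi f$ for some $\chi>0$. The members of $\mathcal K$ satisfying this equation form a nonempty compact convex set that is invariant under every $S_{t'}$.

Repeating the argument inside this set for successive rationals, and intersecting, gives a common fixed point $f$. It has the form $f(r)=\chi(r)f(1)$, with $\chi$ positive and multiplicative. By the table, $r\chi(r)$ is nondecreasing and $\chi(2)\le1$. Hence $\chi(r)=r^{\alpha-1}$ for some $\alpha\in[0,1]$.

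*Contradiction.* Let $\theta=\arg f(1)\in(-\pi/2,\pi/2)$. By density of $\mathbb G$, the elements on $(z,1)$ give, for all $z\ne0$,
$$\operatorname{Re}(e^{\mathrm i\theta}W(z,1))\ge0,\qquad\operatorname{Re}(e^{\mathrm i(\theta-\pi/2)}W(z,1))\ge0,\qquad\operatorname{Re}(e^{\mathrm i\theta}Q_p(z))\ge0.$$
The second inequality at $z=-1$ gives $\theta\ge0$. Lemma 1 then yields $\theta_\alpha\le\theta\le\pi/2-\theta_\alpha$, so $\alpha\ge3-2\sqrt2$. It also yields (A.1). The bracket in (A.1) is positive and $\cos\theta\le\cos\theta_\alpha$, so (6) holds. Thus $(\alpha,p)$ is admissible, contrary to $p>p^\star$.

*Construction of the network.* Therefore (a) holds for some $n$. Keep the elements with positive coefficients $\omega$. Since the values $f(r)$ are arbitrary complex numbers, for each $r$ we have
$$\sum\omega\,\bar vI_v=0,\tag{C.1}$$
where the sum is over all endpoints $v$ of these elements with $|v|=r$.

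Let $U$ be a finite group of roots of unity containing the phases of all endpoints. Replace each element by all its rotations under $U$, with the same weight, and give each node $v$ the potential $v$. Consider a node $v_0$ of modulus $r$. Each original endpoint $v$ of modulus $r$ is carried to $v_0$ by exactly one rotation, and contributes the current
$$\omega(v_0/v)I_v=(v_0/r^2)\,\omega\bar vI_v.$$
By (C.1), the potential vector $\boldsymbol v$ satisfies $\mathsf Y(\sigma_n)\boldsymbol v=0$.

Restrict to a connected component. It contains a T element, since otherwise $\operatorname{Re}(\boldsymbol v^*\mathsf Y(\sigma_n)\boldsymbol v)>0$. Thus $\mathsf Y(1)$ is irreducible, its off-diagonal entries are nonpositive, and its column sums are nonnegative with at least one positive. Such a matrix is nonsingular [16]. □

**Two levels of nodes:** For each T element on $(z,w)$, add a node $z'$, move the element to $(z',w)$, and join $z$ to $z'$ by an R element of weight $\Omega$. The nodal equation at $z'$ gives the potential
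$$\mu_{z'}=\frac{\Omega\mu_z+\omega p\mu_w}{\Omega+\omega}.$$
Hence the Schur complement that eliminates the new nodes tends to the original nodal matrix as $\Omega\to\infty$. By Hurwitz's theorem, the conclusion of Lemma 3 persists for some finite $\Omega$.

Call the new nodes *high* and the others *low*. Each T element now goes from a high node to a low node, and each L element joins two low nodes. From now on, $\mathsf Y$ refers to this network, and $\sigma_0$ is a zero of its determinant with $\operatorname{Re}\sigma_0>0$.

**The game:** First suppose that $\operatorname{int}\operatorname{dom}\psi=\mathbb R_{>0}$. Place $m$ agents at each node. Prescribe $\lambda_i=\Lambda$ at low nodes and $\lambda_i=\Lambda+\delta$ at high nodes. For each element of weight $\omega$, create links with slopes $\kappa_l$ and prices $\pi_l$ as follows.

| Type | Links and their users | $\kappa_l$ | $\pi_l$ |
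|---|---|---|---|
| R | One link, used by all $2m$ agents of the two nodes | $m/(2\omega)$ | $\Lambda-\delta$ |
| L | One link, used by all $2m$ agents of the two nodes | $\sqrt m$ | $\Lambda-\kappa_lt_l$ |
| T | One link per agent of the high node, shared with all $m$ agents of the low node | $m/\omega$ | $\Lambda-\delta/m^2$ |

Set $x_i^{\star l}=(\lambda_i-\pi_l)/\kappa_l>0$. Given $m$, choose $\delta>0$ so that each agent's flows on R and T links sum to less than $1/3$. Then choose $\varepsilon>0$ and $t_l>0$ so that
$$\varepsilon\psi''(x_i^{\star l})\le1\ \text{ on R and T links},\qquad\varepsilon\psi''(t_l)=\frac m{2\omega}\ \text{ on L links},\tag{C.2}$$
and so that each agent's flows on L links sum to less than $1/3$. This is possible for small $\varepsilon$: since $\psi'(0^+)=-\infty$, the continuous function $\psi''$ takes all sufficiently large values on any interval $(0,t]$.

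Give each agent a private link of slope $m^2$ that carries the rest of its unit demand, at price $\pi_l=\lambda_i-\kappa_lx_i^{\star l}$. For every link, set
$$a_l=\frac{\kappa_l}{p(X_l^\star)^{p-1}},\qquad b_l=\pi_l-\frac{\kappa_lX_l^\star}p.$$
The flows do not depend on $\Lambda$, so all $b_l$ are positive for large $\Lambda$. We have $c_l(X_l^\star)=\pi_l$ and $c_l'(X_l^\star)=\kappa_l$, hence $F_i^l(\boldsymbol x^\star)=\lambda_i$ for all pairs. Thus $\boldsymbol x^\star$ is an interior NE.

**The eigenvalue:** By (5), $\varepsilon\sigma$ is an eigenvalue of $\mathcal A$ if some $y\ne0$ satisfies
$$\kappa_l(y_i^l+u_i^lY_l)+\varepsilon\sigma\psi''(x_i^{\star l})y_i^l=\mu_i,\qquad\sum_ly_i^l=0.\tag{C.3}$$
We take $\mu_i$ to depend only on the node of $i$. On the links of each element, we take $y_i^l$ to depend only on that node as well. Let $\mu,\mu'$ be the potentials of the element's two nodes, and let $I,I'$ be the corresponding sums of $y_i^l$ over agents and links. The limits below are as $m\to\infty$, uniformly for $\sigma$ in a small closed disc around $\sigma_0$ within the right half-plane.

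On R and L links, all shares are $O(1/m)$. With $\beta=\kappa_lY_l$, the link equations in (C.3) become
$$(\zeta+o(1))I+(1+o(1))\beta=\mu,\qquad(\zeta+o(1))I'+(1+o(1))\beta=\mu',\qquad I+I'=\beta/\kappa_l,$$
where $\zeta=1/(2\omega)$ for R and $\zeta=\sigma/(2\omega)$ for L. Since $\kappa_l\to\infty$, the limiting system is nonsingular, with $I=-I'=(\mu-\mu')/(2\zeta)$. This gives the matrices $\omega M_{\rm R}$ and $\omega M_{\rm L}$.

On T links, the high agent's share tends to one. The entries of $y$ are $I/m$ for the high agent and $I'/m^2$ for each low agent, so $Y_l=(I+I')/m$. The equations tend to
$$\omega\mu=I+p(I+I'),\qquad\omega\mu'=I+I',$$
whose solution is $(I,I')^\top=\omega M_{\rm T}(\mu,\mu')^\top$.

On a private link, $|y_i^l|\le|\mu_i|/m^2$ because $\operatorname{Re}\sigma>0$. The total contribution of these links to a node therefore tends to zero.

All agents at a node have the same value of $\sum_ly_i^l$. Flow conservation thus reduces to $\mathsf Y_m(\sigma)\mu=0$, where $\mathsf Y_m$ is holomorphic on the disc and converges uniformly to $\mathsf Y$. By Hurwitz's theorem, $\det\mathsf Y_m$ has a zero $\sigma$ in the disc for large $m$. A nonzero kernel vector $\mu$ gives a solution of (C.3), with $y\ne0$ because $y=0$ would force $\mu=0$. Hence $I+\gamma\mathcal A$ has the eigenvalue $1+\gamma\varepsilon\sigma$, whose real part exceeds one for every $\gamma>0$.

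**The Euclidean case:** For $\psi(t)=t^2/2$, take any sufficiently small $t_l>0$ and set $\varepsilon=m^2$. Replace each R or T link by $n=m^2$ copies, and each L link by $n=\lceil2\omega m\rceil$ copies. Give each copy the slope $n\kappa_l$, the same price, and a fraction $1/n$ of the flows.

For perturbations that are equal on the copies, their sums satisfy (C.3) with $1/n$ in place of $\psi''$. We have $\varepsilon/n=1$ on R and T links, and $\varepsilon/n=(1+o(1))m/(2\omega)$ on L links. These relations replace (C.2) and give the same limits. □

## Appendix D. Proof of Proposition 2

Take $N$ links accessible to all agents, each with load $1$ and slope $1$. Agent $i$ has share $1-\delta$ on link $i$ and share $\delta/(N-1)$ on each other link. It also has a private link with flow $1$ and slope $\delta$, so $d_i=2$. Choose the $a_l$ to produce these slopes, and linear $h_i^l$ to equalize each agent's marginal costs. These flows then form an interior NE.

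Let $y_i^l=-1$ on link $i$ and on the private link of agent $i$, and $y_i^l=2/(N-1)$ on its other links. Then $y\in\mathcal T$, and $Y_l=1$ on every shared link. By (1),
$$\lim_{\delta\to0}\langle(DFy)_i,y_i\rangle=-(p-1)+2\Big(1+\frac2{N-1}\Big)=\frac{3N+1}{N-1}-p<0.$$
This proves the first statement for small $\delta$.

Put $v_i=-(DFy)_i$ and $\varphi_i(x_i)=\frac12x_i^\top H_ix_i$, where
$$H_i=\frac{v_iv_i^\top}{\langle v_i,y_i\rangle}+I-\frac{y_iy_i^\top}{\|y_i\|^2}\succ0.$$
Since $H_iy_i=v_i$, (4) gives $\mathcal Ay=y$. The Jacobian of (2) therefore has the eigenvalue $1+\gamma$. □
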